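\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}[1]{\|#1\|_{S_p}}
\newcommand{\stack}[2]{\big[\begin{smallmatrix}#1\\#2\end{smallmatrix}\big]}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Smoothness of Schatten Norms via Lengths and Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a sliding-window matrix stream, rows arrive one at a time and only the
latest ones count. Krauthgamer and Sapir obtained $(1+\epsilon)$-approximation
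of Schatten $p$-norms in this model by showing that these norms are smooth in
the sense of Braverman and Ostrovsky. We give a shorter proof of their theorem,
with the same parameters for every $p>0$, that imports nothing from matrix
analysis beyond the singular value decomposition. For $p\geq 2$ it compares
lengths of rows and columns and factors a difference of squares. For $p<2$ it
computes a volume as base times height.
\end{abstract}

\begin{keyword}
Schatten norms \sep Smooth histograms \sep Sliding windows \sep Row-order streams
\end{keyword}
\end{frontmatter}

\section{Introduction}

A matrix that is too large to store can often still be read once. In the
\emph{row-order} model, an algorithm with small memory receives the rows of the
matrix, which are vectors in $\R^m$, one after another. When old data loses its
relevance, the algorithm is asked only about the last $n$ rows. This is the
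\emph{sliding-window} model of Datar et al.~\cite{DGIM02}.

A basic question about such a matrix is the size of its spectrum. For $p>0$, the
\emph{Schatten $p$-norm} of a matrix $B$ with singular values $\sigma_j$ is
\[
\Sp{B}=\Big(\sum_j\sigma_j^p\Big)^{1/p}
\]
(a quasi-norm if $p<1$). It is unchanged by transposition, and by multiplication
with an orthogonal matrix on either side.

Krauthgamer and Reitblat~\cite{KR19} showed how to approximate Schatten norms
over a sliding window within factor $\sqrt2+\epsilon$. Krauthgamer and
Sapir~\cite{KS22} improved the factor to $1+\epsilon$ by proving that these norms
are smooth. This note gives an elementary proof of their smoothness theorem.

\subsection{Technical Contribution}

Smoothness, introduced by Braverman and Ostrovsky~\cite{BO07}, says that once a
prefix $X$ of the stream has become negligible, it stays negligible whatever
rows $C$ arrive later. Throughout, $X,Y,C$ are real matrices with $m$ columns
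(and possibly no rows), and
\[
A=\stack{X}{Y},\qquad Z=\stack{Y}{C},\qquad W=\stack{A}{C}=\stack{X}{Z}.
\]
We write $x,y,a,z,w$ for the Schatten $p$-norms of $X,Y,A,Z,W$, respectively.

\begin{definition}[\cite{BO07}, as formulated in \cite{KS22}]\label{def:smooth}
Let $0<\beta\leq\alpha<1$. A real function $f$ of matrices is
\emph{$(\alpha,\beta)$-smooth} if
\begin{enumerate}
\item $f\geq 0$;
\item appending rows to a matrix never decreases $f$;
\item $f\leq\poly(n)$ on matrices with at most $n$ rows whose entries are
integers of magnitude at most $\poly(n)$; and
\item for all $X,Y,C$, the bound $f(Y)\geq(1-\beta)f(A)$ implies
$f(Z)\geq(1-\alpha)f(W)$.
\end{enumerate}
\end{definition}

The smooth-histograms technique converts a one-pass algorithm for such a
function into a sliding-window algorithm. Below, stream entries are integers of
magnitude at most $\poly(n)$, and an \emph{$(\epsilon,\delta)$-approximation} of
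$f$ is a random value that lies in $[f,(1+\epsilon)f]$ with probability at least
$1-\delta$.

\begin{theorem}[{\cite[Theorem 3]{BO07}, as stated in \cite{KS22}}]\label{thm:BO}
Suppose that $f$ is $(\alpha,\beta)$-smooth, and that an
$(\epsilon,\delta)$-approximation of $f$ can be maintained in one pass with
$g(\epsilon,\delta)$ bits and $h(\epsilon,\delta)$ operations per item. Put
$\delta'=\frac{\delta\beta}{n\log n}$. Then an
$(\alpha+\epsilon,\delta)$-approximation of $f$ can be maintained over a sliding
window with $O(\beta^{-1}(g(\epsilon,\delta')+\log n)\log n)$ bits and
$O(\beta^{-1}h(\epsilon,\delta')\log n)$ operations per item.%
\footnote{This theorem is used only as a black box, for
Corollary~\ref{cor:main}. A version that runs the one-pass algorithm with
accuracy $\Theta(\beta)$ rather than $\epsilon$ applies in the same way, and
changes only the first argument of $g$ and $h$.}
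\end{theorem}

The smoothness theorem of Krauthgamer and Sapir consists of two propositions.

\begin{proposition}[\cite{KS22}]\label{prop:large}
If $p\geq2$, then $\Sp{\cdot}$ is
$\big(\epsilon,\frac{\epsilon^{p/2}}{p/2}\big)$-smooth for every
$\epsilon\in(0,1)$.
\end{proposition}

\begin{proposition}[\cite{KS22}]\label{prop:small}
If $0<p\leq2$, then $\Sp{\cdot}$ is $(\epsilon,\epsilon)$-smooth for every
$\epsilon\in(0,1)$.
\end{proposition}

Condition~1 of Definition~\ref{def:smooth} is clear. Condition~3, where as usual
$p$ is fixed and $m\leq\poly(n)$, holds because a matrix with at most $n$ rows
has at most $n$ singular values, each bounded by its Frobenius norm. It remains
to check conditions~2 and~4. We deduce the latter from two inequalities whose
right-hand sides do not involve $C$:
\begin{align}
(w-z)^{p/2}&\leq a^{p/2}-y^{p/2} &&\text{if } p\geq2, \label{eq:large}\\
w^p-z^p&\leq a^p-y^p &&\text{if } 0<p<2. \label{eq:small}
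\end{align}

Table~\ref{tab:tools} compares our proof with that of~\cite{KS22}, the only
earlier proof of the two propositions that we know of. Ours uses no fractional
powers of matrices, no semidefinite order and no derivatives. In particular, it
treats rank-deficient matrices without a limiting argument.

\begin{table}[t]
\caption{\label{tab:tools}The tools used at each step of the two proofs.}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.22\textwidth}|p{0.33\textwidth}|p{0.33\textwidth}|}
\hline
Step & Krauthgamer and Sapir & This note\\
\hline\hline
Monotonicity & Weyl's inequality, via \cite{KR19} & By-product of the other steps\\
\hline
$p\geq2$, block inequalities & Triangle inequality for Schatten norms, pinching &
Jensen's and Minkowski's inequalities for numbers\\
\hline
$p\geq2$, value of $\beta$ & A separate calculus lemma & Difference of squares\\
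\hline
$p<2$ & Derivative of a trace function, L\"owner--Heinz theorem &
Gram--Schmidt, one substitution in a scalar integral\\
\hline
\end{tabular}
\end{table}

The auxiliary inequalities are known, and we prove each of them in full.
Lemma~\ref{lem:lengths} is a case of Schur's comparison of the diagonal of a
symmetric matrix with its spectrum (see \cite[Chapter II]{Bhatia97}), with the
usual proof. Lemma~\ref{lem:blocks} goes back to McCarthy~\cite{McCarthy67} and
to Bhatia and Kittaneh~\cite{BK90}. The idea of linking its two halves through
the norm of $X$ is from~\cite{KS22}, which follows the vector case
in~\cite{BO07}. Inequality~\eqref{eq:small} expresses the submodularity of
$\Sp{\cdot}^p$ as a function of the set of rows. We take the idea of obtaining
it by integrating log-determinants from Audenaert, Hiai and
Petz~\cite[Example 3.6]{AHP10}; see also Bach~\cite[Section 4.2]{Bach10} and
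Friedland and Gaubert~\cite{FG13}. The arguments in \cite{AHP10,FG13} integrate
a L\"owner representation and quote the Hadamard--Fischer--Koteljanskii
inequality. We replace the former by a scaling identity, and give the folklore
geometric proof of the latter (Lemma~\ref{lem:volumes}).

The step that appears to be new is the factorization leading
to~\eqref{eq:large}. It removes the technical lemma of~\cite{KS22} and explains
the parameter $\frac{\epsilon^{p/2}}{p/2}$. It also gives the slightly stronger
conclusion $w-z\leq\epsilon a$, in which the error bound does not grow as rows
arrive.

\subsection{Main Results}

Inserting Propositions~\ref{prop:large} and~\ref{prop:small} into
Theorem~\ref{thm:BO}, with $\alpha=\epsilon$, recovers the reduction of
Krauthgamer and Sapir with identical bounds.

\begin{corollary}[\cite{KS22}]\label{cor:main}
Let $\beta=\frac2p\epsilon^{p/2}$ if $p\geq2$ and $\beta=\epsilon$ if $0<p<2$,
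and put $\delta'=\frac{\delta\beta}{n\log n}$. Suppose that an
$(\epsilon,\delta)$-approximation of the Schatten $p$-norm of a row-order stream
can be maintained in one pass with $g(\epsilon,\delta)$ bits and
$h(\epsilon,\delta)$ operations per row. Then a
$(2\epsilon,\delta)$-approximation can be maintained over a sliding window with
$O(\beta^{-1}(g(\epsilon,\delta')+\log n)\log n)$ bits and
$O(\beta^{-1}h(\epsilon,\delta')\log n)$ operations per row.
\end{corollary}

The explicit space bounds of~\cite{KS22} for even $p\geq4$ follow as they do
there, by applying this corollary to the one-pass algorithms of Braverman et
al.~\cite{BCKLWY18}.

\section{Smoothness for $p\geq2$}

Here we prove Proposition~\ref{prop:large}. Put $q=p/2\geq1$, and let $|\cdot|$
denote Euclidean length. The first lemma passes from singular values to lengths.

\begin{lemma}\label{lem:lengths}
If $b_1,b_2,\dots$ are the rows of a matrix $B$, then
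$\sum_i|b_i|^p\leq\Sp{B}^p$, with equality when the rows are pairwise
orthogonal. The same holds for columns.
\end{lemma}

\begin{proof}
Write $BB^\top=U\diag(\sigma_j^2)U^\top$ with $U$ orthogonal, padding the
singular values with zeros if necessary. The numbers $U_{ij}^2$ sum to $1$ over
either index. Hence, by convexity of $u\mapsto u^q$,
\[
\sum_i|b_i|^p=\sum_i\Big(\sum_jU_{ij}^2\sigma_j^2\Big)^q
\leq\sum_{i,j}U_{ij}^2\sigma_j^p=\Sp{B}^p.
\]
If the rows are orthogonal we may take $U=I$, which gives equality. For columns,
transpose $B$.
\end{proof}

We apply this lemma once to rows and once to columns.

\begin{lemma}\label{lem:blocks}
Every $A=\stack{X}{Y}$ satisfies $x^p+y^p\leq a^p$ and $a^2\leq x^2+y^2$.
\end{lemma}

\begin{proof}
By the singular value decomposition, we can multiply $X$ and $Y$ on the left by
orthogonal matrices so that each has orthogonal rows. This preserves $x,y,a$. By
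Lemma~\ref{lem:lengths}, the $p$-th powers of the row lengths of $A$ now add up
to exactly $x^p+y^p$, and to at most $a^p$.

For the second inequality, multiply $A$ on the right by an orthogonal matrix so
that it has orthogonal columns. This also preserves $x,y,a$. Let $\xi$ and
$\eta$ be the vectors of squared column lengths of $X$ and $Y$. By
Lemma~\ref{lem:lengths} and the triangle inequality in $\ell_q$,
\[
a^2=\|\xi+\eta\|_q\leq\|\xi\|_q+\|\eta\|_q\leq x^2+y^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
By the first inequality of Lemma~\ref{lem:blocks}, adding rows at either end
never decreases the norm. This gives condition~2, as well as $y\leq a\leq w$ and
$y\leq z\leq w$. For condition~4 we may assume $w>0$. Applying
Lemma~\ref{lem:blocks} to $W=\stack{X}{Z}$ and to $A=\stack{X}{Y}$,
\[
(w-z)^q(w+z)^q=(w^2-z^2)^q\leq x^p\leq a^p-y^p=(a^q-y^q)(a^q+y^q).
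\]
Since $a^q+y^q\leq(a+y)^q\leq(w+z)^q$, dividing by $(w+z)^q$
proves~\eqref{eq:large}. If $y\geq(1-\epsilon^q/q)a$, then
$y^q\geq(1-\epsilon^q)a^q$ by Bernoulli's inequality, so \eqref{eq:large} gives
$w-z\leq\epsilon a\leq\epsilon w$.
\end{proof}

\section{Smoothness for $p<2$}

We turn to Proposition~\ref{prop:small}. The case $p=2$ is covered by
Proposition~\ref{prop:large}, so assume $0<p<2$. For $s>0$ and a matrix $B$,
define
\[
V_s(B)=\det\big(I+s^{-2/p}BB^\top\big)=\prod_j\big(1+s^{-2/p}\sigma_j^2\big).
\]
The constant $c_p=\int_0^\infty\log(1+s^{-2/p})\,ds$ is positive. It is finite
because the integrand is $O(\log\frac1s)$ near $0$ and is at most $s^{-2/p}$,
where $2/p>1$. Substituting $s=\sigma_j^p u$ separately for each nonzero
$\sigma_j$ gives
\begin{equation}\label{eq:integral}
\int_0^\infty\log V_s(B)\,ds=c_p\Sp{B}^p.
\end{equation}
It therefore suffices to study $V_s$, which is the squared volume of a
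parallelepiped.

\begin{lemma}\label{lem:volumes}
For every $s>0$, we have $1\leq V_s(W)/V_s(A)\leq V_s(Z)/V_s(Y)$.
\end{lemma}

\begin{proof}
Let $r_1,\dots,r_N$ be the rows of $W$, and let
$v_i=(s^{-1/p}r_i,\,e_i)\in\R^{m+N}$, where $e_1,\dots,e_N$ is the standard
basis of $\R^N$. If $B$ consists of the rows indexed by a set $S$, then $V_s(B)$
is the Gram determinant of $(v_i)_{i\in S}$. By Gram--Schmidt (base times
height),
\[
V_s(B)=\prod_{i\in S}\dist\big(v_i,\ \spn\{v_j: j\in S,\ j<i\}\big)^2.
\]
In both ratios, only the factors belonging to rows of $C$ survive. In
$V_s(W)/V_s(A)$, the distance of $v_i$ is measured to the span of all earlier
vectors. It is at least $1$, because $v_i$ has a $1$ in a coordinate where they
all vanish. In $V_s(Z)/V_s(Y)$, the vectors coming from $X$ are left out of the
span, which can only increase the distance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
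Take logarithms in Lemma~\ref{lem:volumes} and integrate over $s$.
By~\eqref{eq:integral},
\[
0\leq w^p-a^p\leq z^p-y^p.
\]
The first inequality is condition~2, as $A$ and $C$ are arbitrary, and the
second is~\eqref{eq:small}. If $y\geq(1-\epsilon)a$, then the two together give
\[
z^p\geq(1-\epsilon)^pa^p+(w^p-a^p)\geq(1-\epsilon)^pw^p. \qedhere
\]
\end{proof}

\begin{remark}
The proof in~\cite{KS22} relies on the L\"owner--Heinz inequality in the form
$(Q+C^\top C)^{p/2-1}\preceq Q^{p/2-1}$ for $Q\succ0$. In the present approach
this inequality is a consequence rather than an input. Indeed,
in~\eqref{eq:small} take $Y=Q^{1/2}$ and the single row $X=\sqrt t\,v^\top$,
divide by $t$, and let $t\to0$. The result is
$v^\top(Q+C^\top C)^{p/2-1}v\leq v^\top Q^{p/2-1}v$ for every $v\in\R^m$.
\end{remark}

\end{document}
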